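# Short Proofs for Rankings via Chain Editing

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain editing ranks both sides of a bipartite tournament by reversing as few results as possible until the sets of defeated opponents are nested. Singleton and Booth proved that these rankings are exactly the maximum likelihood rankings in their skill model, when results are reversed independently with a common probability $0<\beta<1/2$. We give a short, self-contained proof. It places the players of both sides on a single chain of sets, and uses the sizes of the sets as skill levels. The same chain yields their characterisation of chain-definable operators. Separately, a row-copying argument shows that some chain-minimal operator satisfies both their duality and monotonicity axioms, as they conjectured.

## 1 Introduction

In a *bipartite tournament*, each member of one group meets each member of another, as when a class of students attempts a set of questions. If the sets of questions solved by the students are nested, inclusion ranks the students by ability and the questions by difficulty. Otherwise, one can follow Jiao et al. [5] and use the rankings of a nearest nested tournament. Finding such a tournament is called *chain editing*.

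Singleton and Booth [8] studied this method from the viewpoint of social choice. Their main probabilistic result [8, Theorem 3.8] identifies it with maximum likelihood estimation of the players' skills. The proof uses four lemmas, two in the text and two in the appendix. Its substantial step assigns skill levels to a nested tournament so that they reproduce all results, and so that every difference in skill within a side is explained by some opponent.

**Contribution.** We give a simpler proof of this theorem for every symmetric error rate $0<\beta<1/2$. We keep the natural plan of [8], which is to match skill levels with nested tournaments and likelihood with distance. Two observations remove most of the verification.

1. The explanation requirement says only that players with identical results have equal skill. It therefore holds automatically if each skill level is read off from the player's own row or column.
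2. Both sides can be placed on one chain of sets, so that winning a match becomes set inclusion. The sizes of these sets are then suitable skill levels.

As a result, no explaining opponents have to be found, and undefeated players need no separate argument. The likelihood itself takes one line.

We also shorten two other proofs from [8]. The compatibility of chain editing with monotonicity, proved there through three lemmas and an induction, follows from one extremal choice. This choice works for both sides at once, which settles the conjecture following [8, Theorem 4.3]. The characterisation of chain-definable operators follows by counting the sets in our chain.

**Paper outline.** Section 2 fixes notation and introduces the chain of sets. Section 3 proves the main theorem. Sections 4 and 5, which are not needed for it, treat the axioms and chain-definability. Section 6 discusses earlier work, and Section 7 concludes.

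## 2 Preliminaries

We recall the framework of [8] and add one construction. No result from that paper is assumed.

### 2.1 Bipartite Tournaments

**Definition 2.1.** A *tournament* is an $m\times n$ matrix $K$ with entries in $\{0,1\}$, where $m,n\ge1$. Its rows are indexed by $A=[m]$ and its columns by $B=[n]$. An *operator* $\varphi$ assigns to each tournament a pair $\varphi(K)=(\preceq_K^\varphi,\sqsubseteq_K^\varphi)$ of total preorders on $A$ and $B$.

We read $K_{ab}=1$ as "$a$ defeats $b$". The *neighbourhoods* of the players are $K(a)=\{b\mid K_{ab}=1\}$ and $K^{-1}(b)=\{a\mid K_{ab}=1\}$. They define preorders
$$
a\leqslant^{\mathcal A}_K a'\iff K(a)\subseteq K(a'),\qquad
b\leqslant^{\mathcal B}_K b'\iff K^{-1}(b)\supseteq K^{-1}(b').
$$
We write $R(K)=(\leqslant^{\mathcal A}_K,\leqslant^{\mathcal B}_K)$.

### 2.2 Chain Tournaments

**Definition 2.2.** A tournament $C$ is a *chain tournament* if the sets $C(a)$ are totally ordered by inclusion.

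The columns give an equivalent condition, since either kind of nesting fails exactly when $C$ has a $2\times2$ permutation submatrix. Both preorders in $R(C)$ are thus total.

**Definition 2.3.** For a chain tournament $C$ and $b\in B$, let $C[b]$ be the smallest set containing $b$ in the chain $\{C(a)\mid a\in A\}\cup\{B\}$.

Equivalently, $C[b]$ is the intersection of $B$ and all $C(a)$ with $a\in C^{-1}(b)$. In particular, equal columns of $C$ give equal sets $C[b]$. We have
$$
b\in C(a)\iff C[b]\subseteq C(a)\iff |C[b]|\le|C(a)|. \tag{1}
$$
The first equivalence is the minimality of $C[b]$. The second holds because the two finite sets lie on one chain.

## 3 Chain Editing as Maximum Likelihood

In this section we define two classes of operators and prove that they coincide.

### 3.1 The Two Classes of Operators

Let $d(K,C)$ be the number of entries in which $K$ and $C$ differ. Let $\mathcal M(K)$ be the set of $m\times n$ chain tournaments $C$ that minimise $d(K,C)$. An operator is *chain-minimal* if it has the following property.

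> **(chain-min)** For each $K$, we have $\varphi(K)=R(C)$ for some $C\in\mathcal M(K)$.

The probabilistic model is based on numerical skill levels.

**Definition 3.1.** A pair $\theta=\langle x,y\rangle\in\mathbb R^m\times\mathbb R^n$ is a *state* if, for all $a,a'\in A$ and $b,b'\in B$,
$$
x_a<x_{a'}\implies\exists\, v\in B:\ x_a<y_v\le x_{a'}, \tag{2}
$$
$$
y_b<y_{b'}\implies\exists\, u\in A:\ y_b\le x_u<y_{b'}. \tag{3}
$$

For any pair $\theta$, whether or not it is a state, let $K_\theta$ be the tournament in which $a$ defeats $b$ exactly when $x_a\ge y_b$. Let $R(\theta)$ be the pair of total preorders given by $x_a\le x_{a'}$ and by $y_b\le y_{b'}$.

**Definition 3.2.** Let $P_\beta(K\mid\theta)$ be the probability of obtaining $K$ when each entry of $K_\theta$ is flipped independently with probability $\beta$. A *maximum likelihood estimate* (MLE) for $K$ is a state maximising this probability among all states. We call $\varphi$ a *maximum likelihood operator* for $\beta$ if, for each $K$, we have $\varphi(K)=R(\theta)$ for some MLE $\theta$ for $K$.

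This is the model of [8] with error rates $\boldsymbol\alpha=\langle\beta,\beta\rangle$.

### 3.2 The Equivalence

We first restate (2) and (3) in a form that can be checked at sight.

**Lemma 3.3.** *For any $\theta\in\mathbb R^m\times\mathbb R^n$, the tournament $K_\theta$ is a chain tournament. The pair $\theta$ is a state if and only if equal rows of $K_\theta$ have equal $x$-values and equal columns have equal $y$-values. In that case $R(K_\theta)=R(\theta)$.*

*Proof.* The set $K_\theta(a)=\{b\mid y_b\le x_a\}$ is a weakly increasing function of $x_a$, so these sets form a chain. Likewise, $K_\theta^{-1}(b)$ is a weakly decreasing function of $y_b$.

The witnesses in (2) are precisely the elements of $K_\theta(a')\setminus K_\theta(a)$, and those in (3) are the elements of $K_\theta^{-1}(b)\setminus K_\theta^{-1}(b')$. So $\theta$ is a state exactly when, on each side, different skills give different neighbourhoods. Both functions are then strictly monotone on the skill levels that occur, which gives $R(K_\theta)=R(\theta)$. ∎

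**Theorem 3.4** (Singleton and Booth [8, Theorem 3.8]). *Let $0<\beta<1/2$. The maximum likelihood operators for $\beta$ are exactly the operators satisfying* **chain-min**.

*Proof.* Given a chain tournament $C$, define $\theta$ by
$$
x_a=|C(a)|,\qquad y_b=|C[b]|. \tag{4}
$$
Then $K_\theta=C$ by (1). Equal rows receive equal values, as do equal columns, so $\theta$ is a state by Lemma 3.3. By the same lemma, $\theta\mapsto K_\theta$ therefore maps the states *onto* the chain tournaments and preserves rankings.

To observe $K$, the entries where $K$ and $K_\theta$ differ must be flipped and the others left alone. Hence
$$
P_\beta(K\mid\theta)=\beta^{\,d(K,K_\theta)}(1-\beta)^{\,mn-d(K,K_\theta)},
$$
which is strictly decreasing in $d(K,K_\theta)$ because $0<\beta<1-\beta$. The map thus sends the MLEs for $K$ onto $\mathcal M(K)$, and
$$
\{R(\theta)\mid\theta\text{ is an MLE for }K\}=\{R(C)\mid C\in\mathcal M(K)\}.
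$$
Maximum likelihood operators are those that always choose from the left-hand set, and chain-minimal operators are those that always choose from the right-hand set. ∎

**Example 3.5.** For
$$
C=\begin{bmatrix}0&0&0&0\\1&1&0&0\\1&1&1&0\end{bmatrix}
$$
the chain is $\emptyset\subset\{1,2\}\subset\{1,2,3\}\subset B$. Formula (4) gives $x=(0,2,3)$ and $y=(2,2,3,4)$. The same rule handles the winless row, the tied columns and the undefeated column.

**Remark 3.6.** The statement in [8] asks only for $\beta<1/2$, but its proof uses positivity of the likelihood, so $\beta>0$ is implicit there. This assumption is necessary. If $\beta=0$ and $K$ is the $2\times2$ identity matrix, every state has likelihood zero and is an MLE. A maximum likelihood operator may then tie the two rows. A chain-minimal operator cannot, because each member of $\mathcal M(K)$ differs from $K$ in one entry and so has distinct rows.

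## 4 Axiomatic Analysis

We now show that **chain-min** can be combined with two axioms from [8] simultaneously.

### 4.1 The Axioms

The *dual* of $K$ is $\overline K=\mathbf 1-K^\top$, where $\mathbf 1$ is the all-ones matrix. It records the same results with the two sides exchanged.

> **(dual)** For each $K$, the relations $\sqsubseteq_K^\varphi$ and $\preceq_{\overline K}^\varphi$ coincide.
>
> **(mon)** For each $K$, the relation $\preceq_K^\varphi$ contains $\leqslant_K^{\mathcal A}$.

Since $\overline K(b)=A\setminus K^{-1}(b)$, we have ${\leqslant^{\mathcal A}_{\overline K}}={\leqslant^{\mathcal B}_K}$. Taking duals is an involution that preserves distances and chain tournaments, so it maps $\mathcal M(K)$ onto $\mathcal M(\overline K)$.

### 4.2 Joint Compatibility with chain-min

The proof in [8] obtains **mon** by repeatedly repairing a member of $\mathcal M(K)$. A sparsest member needs no repair.

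**Lemma 4.1.** *If $C$ has the fewest 1s among the members of $\mathcal M(K)$, then ${\leqslant_K^{\mathcal A}}\subseteq{\leqslant_C^{\mathcal A}}$ and ${\leqslant_K^{\mathcal B}}\subseteq{\leqslant_C^{\mathcal B}}$.*

*Proof.* If the first inclusion fails, there are $a,a'$ with $K(a)\subseteq K(a')$ and $C(a')\subsetneq C(a)$. Put $Z=C(a)\setminus C(a')$. Form $C^-$ from $C$ by removing $Z$ from row $a$, and form $C^+$ from $C$ by adding $Z$ to row $a'$. Each operation copies one row over another, so both results are chain tournaments. Counting the changed entries gives
$$
\begin{aligned}
d(K,C^-)-d(K,C)&=2|Z\cap K(a)|-|Z|,\\
d(K,C^+)-d(K,C)&=|Z|-2|Z\cap K(a')|.
\end{aligned}
$$
Both differences are non-negative since $C\in\mathcal M(K)$. The first is positive since $C^-$ has fewer 1s than $C$. Adding them gives $|Z\cap K(a)|>|Z\cap K(a')|$, which contradicts $K(a)\subseteq K(a')$.

Transposition preserves chain tournaments, distances and the number of 1s. Applying the first inclusion to $K^\top$ and $C^\top$ therefore gives the second. ∎

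**Theorem 4.2.** *Some operator satisfies all three of* **chain-min**, **dual** *and* **mon**.

*Proof.* Exactly one member of each pair $\{K,\overline K\}$ has top-left entry 1. When $K_{11}=1$, let $\gamma(K)$ be the lexicographically first of the sparsest members of $\mathcal M(K)$, and put $\gamma(\overline K)=\overline{\gamma(K)}$. Then $\gamma(K)\in\mathcal M(K)$ and $\gamma(\overline K)=\overline{\gamma(K)}$ hold for every tournament $K$.

The operator $\varphi(K)=R(\gamma(K))$ satisfies **chain-min** by construction. It satisfies **dual** because ${\leqslant^{\mathcal B}_{\gamma(K)}}={\leqslant^{\mathcal A}_{\gamma(\overline K)}}$. When $K_{11}=1$, the first inclusion of Lemma 4.1 gives **mon** at $K$. The second gives
$$
{\leqslant^{\mathcal A}_{\overline K}}={\leqslant^{\mathcal B}_K}\subseteq{\leqslant^{\mathcal B}_{\gamma(K)}}={\leqslant^{\mathcal A}_{\gamma(\overline K)}},
$$
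which is **mon** at $\overline K$. ∎

## 5 Relaxing chain-min

The sets $C[b]$ also show which rankings are possible when the chain tournament need not be a nearest one.

### 5.1 Chain-definability

> **(chain-def)** For each $K$, we have $\varphi(K)=R(C)$ for some chain tournament $C$ of the same size.

A *rank* of a total preorder is an equivalence class of tied players.

**Theorem 5.1** ([8, Section 6.1]). *An operator $\varphi$ satisfies* **chain-def** *if and only if, for each $K$, the numbers $s$ and $t$ of ranks of $\preceq_K^\varphi$ and $\sqsubseteq_K^\varphi$ satisfy $|s-t|\le1$.*

*Proof.* Suppose $\varphi(K)=R(C)$ for a chain tournament $C$. Let $\mathcal F=\{C(a)\mid a\in A\}$, so that $s=|\mathcal F|$. Column $b$ determines $C[b]$, and by (1) the converse holds too. Hence $t$ is the number of distinct sets $C[b]$. Every non-empty member of a finite chain has an element lying in no smaller member, so these sets are exactly the members of $(\mathcal F\cup\{B\})\setminus\{\emptyset\}$. This family arises from $\mathcal F$ by adding at most one set and removing at most one, so $|s-t|\le1$.

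Conversely, suppose $|s-t|\le1$. Number the ranks of $B$ from weakest to strongest by $1,\dots,t$. Number those of $A$ in the same direction, by $1,\dots,s$ if $s\le t$ and by $0,\dots,t$ if $s=t+1$. These numbers define $\theta=\langle x,y\rangle$ with $R(\theta)=\varphi(K)$. Each $x$-value other than the least is a $y$-value, which gives (2). Each $y$-value other than the greatest is an $x$-value, which gives (3). By Lemma 3.3, $K_\theta$ is a chain tournament with $R(K_\theta)=\varphi(K)$. ∎

### 5.2 Interleaving Operators

An *interleaving operator* removes players in rounds. If $A'$ and $B'$ remain, it simultaneously removes subsets $f(K,A',B')\subseteq A'$ and $g(K,A',B')\subseteq B'$. The functions $f$ and $g$ must select at least one player from a non-empty side, and must select all of one side if the other is empty. On each side, players removed earlier rank higher and players removed together tie.

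For completeness we include the following deduction, which is that of [8].

**Corollary 5.2** ([8, Section 6.2]). *The operators satisfying* **chain-def** *are exactly the interleaving operators.*

*Proof.* Each round creates one rank on each non-empty side, and at most one round is needed after a side is exhausted. Hence $|s-t|\le1$, and Theorem 5.1 gives **chain-def**.

Conversely, let $\varphi$ satisfy **chain-def**. Let $f$ and $g$ select the best remaining players according to $\varphi(K)$ while both sides are non-empty, and all remaining players otherwise. After $\min(s,t)$ rounds one side is empty, and by Theorem 5.1 the other has at most one rank left. The procedure therefore reproduces $\varphi(K)$. ∎

## 6 Related Work

**On ranking by chain editing.** The closest work is [8], which is the source of the model, the axioms, Theorems 3.4 and 5.1, and Corollary 5.2. The ranking assertion of Lemma 3.3 is a lemma in its appendix. To construct a state, that paper counts the rows contained in each row, and then gives each column the least skill of a row defeating it, with a special value for undefeated columns. It then verifies the match results, (2) and (3) in turn. Equations (1) and (4), with the criterion in Lemma 3.3, replace those verifications. The tournament built in the converse of Theorem 5.1 is also theirs, although we check it through Lemma 3.3.

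**On numerical representations.** Chain tournaments are known elsewhere as Ferrers relations [7], biorders [1] and difference graphs [4]. Their representability by inequalities $x_a\ge y_b$ is classical [1, 2], as is the correspondence between the degree classes of their two sides [4]. Neumann et al. [6, Theorem 11] give a short representation using row sums and the positions of the sorted columns. It assigns different values to equal columns, so it need not yield a state. The set $C[b]$ is the closure of the attribute $b$ in formal concept analysis, where the first equivalence in (1) is standard and Ferrers relations correspond to concept lattices that are chains [3]. We claim no novelty for these ingredients, only for their use in shortening the proofs.

**On likelihood and exchange arguments.** Passing from independent errors to a minimum-distance rule is familiar from Young's interpretation of Kemeny's rule [9]. Copying one neighbourhood over another in an extremal graph is the idea of Zykov symmetrisation [10]. Lemma 4.1 is also related to the observation of Jiao et al. [5, Proposition 3] that rows can be optimised separately once the column order is fixed. We know of no earlier proof of Theorem 4.2.

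## 7 Conclusion

**Summary.** For symmetric noise with $0<\beta<1/2$, the maximum likelihood characterisation of chain editing follows by taking the sizes of the sets in one chain. Counting those sets characterises chain-definability. Choosing a sparsest nearest chain tournament for one member of each dual pair gives **chain-min**, **dual** and **mon** together.

**Limitations and future work.** The operator of Theorem 4.2 requires an optimal solution to chain editing, and we give no efficient algorithm for it. It also depends on the players' labels, which is unavoidable for chain-minimal operators [8, Theorem 4.2]. It would be interesting to know how closely a tractable operator satisfying **chain-def**, **dual** and **mon** can approximate the minimum editing distance.
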